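# Counting Clicks by the Clock: The Minimax Regret of Long-term User Engagement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation affects both whether a user clicks and how soon the user returns. Wu, Wang, Hong and Shi modeled these effects with $d$-dimensional features and proved regret $O(d\sqrt N\log N)$ over $N$ rounds for a one-step proxy of engagement. We study the objective behind that proxy: the number of clicks by time $T$, compared with the best fully informed policy. For i.i.d. pools of at most $K$ candidates, we give an algorithm with expected regret
$$O\Big(\sqrt{v\,T\,d\,\min\{d,\ \ln (KS)\}}\Big)$$
plus a term polylogarithmic in $T$. The hidden constant is absolute, $v$ is the variance rate of the click count under near-optimal play, and $S$ bounds the ratio between mean return times. A lower bound matches the leading term, including the factor involving $S$. For the original proxy, the same algorithm has leading regret $O(\sqrt{dN\min\{d,\ln K\}})$.

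## KEYWORDS

User engagement; return time; contextual bandits; minimax regret

## 1 INTRODUCTION

A recommender system collects clicks over a period of time, and its own choices determine how many visits fit into that period. Wu et al. [19] captured this with a logistic model for clicks and an exponential model for return times. Their algorithm, r²Bandit, scores an item by its click probability plus a multiple of the probability of a prompt return. Their Theorem 3.1 bounds the regret in this score by $O(d\sqrt N\log N)$.

This leaves two questions. The first is whether that rate can be improved. The second is what can be guaranteed about the clicks themselves, since even exact maximization of the score can lose a constant fraction of them (Section 3.1).

The second question has a difficulty that ordinary contextual bandits do not have. Policies with nearly equal click rates may produce visits at very different speeds. The agent therefore controls how much data it receives, both about the user and about the distribution of candidates. An analysis that counts visits and then converts them to time loses powers of the ratio $S$ between the slowest and fastest mean returns.

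We instead measure estimation error per unit of time. During exploration, the agent is credited for information and charged for estimated regret and elapsed time. It lowers its prices whenever the account falls into deficit. This rule attains the rate in the abstract without knowledge of $v$ or of the pool distribution.

We also prove that the rate is optimal for long horizons. An item that brings the user back quickly lets the agent pass over a pool and wait for a better one, so the effective number of candidates is $KS$. In particular, pools of two items can force regret of order $d\sqrt{vT}$.

## 2 RELATED WORK

Bandits whose actions take time were studied by György et al. [9] and Boursier et al. [7]. The closest work is that of Wei, Tewari and Cianfrocco [18]. For linear rewards, i.i.d. pools and durations visible in advance, they prove regret $O(d\sqrt T\log T)$, with a factor $S^{3/2}$ in the leading term. The characterization of the optimal rate by a scalar equation, which we use, belongs to this literature. Time can also be treated as a knapsack resource [4, 10]. Those bounds involve logarithms of the horizon and worst-case ranges of reward and consumption. Our bound allows unknown durations, depends on a variance, and has no $\log T$ in its leading term.

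For logistic bandits with a fixed number of rounds, Abeille et al. [2] obtained $\tilde O(d\sqrt N)$ regret scaled by the standard deviation at the optimal arm. Bounds of order $\tilde O(\sqrt{dN})$ for finite pools appear in [6, 11], and Yu and Oh [21] give curvature-dependent bounds with rare updates. For linear bandits with a fixed action set, $O(d\sqrt N)$ is attainable without logarithms [8, 17]. For arbitrary sequences of action sets, an extra $\sqrt{\log N}$ is unavoidable [12]. In none of these works do actions affect the number of rounds.

Several of our tools are borrowed. Quadratic exploration bonuses appear in [13, 20]. Comparing true and estimated gaps across epochs comes from [3, 16], and keeping a design independent of its noise goes back to [5]. Greedy designs for random contexts appear in [14, 22], and the elliptical potential is as in [1]. Our pilot sample and local expansion of the likelihood follow ideas in [6, 11, 15]. The new ingredients are the deficit rule, the error recursion per unit of time, and the lower bound involving $KS$.

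## 3 METHODOLOGY

We first define the objective and its variance rate. We then describe the algorithm and bound the regret from above and below.

### 3.1 Problem Formulation

We use the response model of [19], with features scaled to the unit ball. As in that paper's analysis, we consider one user, who visits at times $0=t_1<t_2<\cdots$.

At visit $i$, a finite nonempty pool $A_i\subset\mathbb R^d$ is drawn from an unknown law $P$, independently of the past. This is our precise version of the stationarity assumption in [19]. Pools have at most $K$ items, where $2\le K\le\infty$. The agent picks $x_i\in A_i$ and observes two conditionally independent responses:

- a click $C_i\in\{0,1\}$ with mean $\mu(\theta^*\!\cdot x_i)$, where $\mu(z)=1/(1+e^{-z})$;
- an exponential return time $\Delta_i=t_{i+1}-t_i$ with mean $e^{-\beta^*\cdot x_i}$.

Bounds $\|\theta^*\|\le M$ and $\|\beta^*\|\le H$ are known, with $H\ge1$. Let $\mathrm{OPT}(T)$ be the supremum of the expected clicks in $[0,T]$ over nonanticipating policies that know $\theta^*,\beta^*,P$ and $T$. Define
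$$\mathrm{Reg}(T)=\mathrm{OPT}(T)-\mathbb E\sum_{i:\,t_i\le T}C_i .$$

We treat two objectives together. Each has a reward $r$ and a mean duration $m\in[m_{\min},m_{\max}]$, and we put $S=m_{\max}/m_{\min}$.

- The **clock objective** has $r(x)=\mu(\theta^*\!\cdot x)$, $m(x)=e^{-\beta^*\cdot x}$ and $S=e^{2H}$.
- The **proxy objective** of [19] has $r(x)=\mu(\theta^*\!\cdot x)+\epsilon\,(1-\exp(-\tau e^{\beta^*\cdot x}))$, with $\epsilon\in[0,1]$ and $\tau>0$. Time is counted in visits, so $m\equiv1$ and $S=1$.

The objectives can disagree. Take $\tau=1$ and two items whose click probabilities and return rates are $(1/2,10)$ and $(1/4,100)$. The proxy prefers the first for every $\epsilon$, while the second earns five times as many clicks per unit of time.

A *rule* $\pi$ selects an item from each pool. For a function $\phi$ of an item and its pool, let $\phi(\pi)=\mathbb E_{A\sim P}\,\phi(\pi(A),A)$. For a function of the pool alone, $P\phi$ denotes its mean. Put
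$$\rho=\sup_\pi\frac{r(\pi)}{m(\pi)},\qquad f=r-\rho m,\qquad f^*(A)=\max_{x\in A}f(x),\qquad g=f^*-f\ge0 .$$
Then $Pf^*=0$ and $g(\pi)=-f(\pi)$.

Consider the clock objective. By Wald's identity, every policy has expected click count
$$\rho\,\mathbb E\sum_{t_i\le T}\Delta_i-\mathbb E\sum_{t_i\le T}g(x_i).$$
By memorylessness, the expected sum of return times lies in $[T,T+e^H]$. Since $\rho\le e^H$,
$$\mathrm{OPT}(T)\ge\rho T,\qquad \mathrm{Reg}(T)\le e^{2H}+\mathbb E\sum_{t_i\le T}g(x_i).\tag{1}$$

Regard $f$ as a function of the indices $z_1=\theta^*\!\cdot x$ and $z_2=\beta^*\!\cdot x$. For a parameter $\lambda\ge1$, define
$$\sigma^2=\mu'(z_1)+(\partial_{z_2}f)^2+f^2,\qquad v=v_\lambda=\sup_\pi\frac{\sigma^2(\pi)-\lambda g(\pi)}{m(\pi)} .\tag{2}$$
Equivalently, $v$ solves $P\max_x(\sigma^2-\lambda g-vm)=0$.

For the clock objective, $\sigma^2(x)=\mathbb E[(C-\rho\Delta)^2\mid x]$. Thus, for an optimal rule, $\sigma^2(\pi)/m(\pi)$ is the variance rate in the central limit theorem for its click count. By monotone convergence in the preceding equation, $v_\lambda$ decreases as $\lambda\to\infty$ to the largest such rate, which we call $v_\infty$.

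### 3.2 A Bandit-based Online Solution

Let $T\ge3$ and set
$$\ell=\min\{d,\ln(KS)\},\qquad \kappa=100\lambda e^{M+4H},\qquad \Lambda=6\ln(\kappa dT),$$
$$\Gamma=4\sqrt d\,\Lambda,\qquad \zeta=\kappa^{-9}\Gamma^{-2},\qquad \omega=2\zeta\Gamma .$$

On the box $|z_1|\le M$, $|z_2|\le H$, $0\le\rho\le e^H$, we have $\mu'\ge1/\kappa$ and $1/\kappa\le m\le\kappa$. On the same box, $f$, $m$, $\sigma^2$, $\partial_{z_2}f$ and their first partial derivatives are at most $\kappa/4$ in absolute value. It follows that $\kappa^{-2}\le v\le\kappa^2$.

We write both response models in one form. Let $(\theta_1,\theta_2)=(\theta^*,\beta^*)$, $\mu_1=\mu$ and $\mu_2(z)=z$. Let $Y_{1,i}=C_i$ and $Y_{2,i}=-\ln\Delta_i-\gamma$, where $\gamma$ is Euler's constant. Then $Y_{j,i}$ has mean $\mu_j(\theta_j\cdot x_i)$. The loss on a sample is the convex function
$$L_j(\theta)=\sum_i\Big(\int_0^{\theta\cdot x_i}\mu_j(z)\,dz-Y_{j,i}\,\theta\cdot x_i\Big).$$

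The algorithm keeps estimates $(\hat\theta_1,\hat\theta_2,\hat\rho,\hat v)$, initially $(0,0,0,1)$. The functions $\hat r,\hat m,\hat f,\hat g,\hat\sigma^2$ use these estimates, with the indices clipped to $[-M,M]$ and $[-H,H]$. An item is *greedy* if $\hat g=0$. Ties are broken by a fixed rule. Until Corollary 3.2, the proxy weight $\epsilon$ is treated as known.

**Algorithm 1 (r²Clock).** For epochs $k=0,1,\dots,\lceil\log_2T\rceil$:

1. **Pilot.** Set $W=I$. Call a pool *covered* if all its items satisfy $\|x\|_{W^{-1}}\le\zeta/(\kappa\Gamma)$. For $\lceil2^k/\kappa\rceil$ visits, play greedily on covered pools. On any other pool, play an item maximizing $\|x\|_{W^{-1}}$, record the responses, and add $xx^\top$ to $W$.

   Let $\tilde\theta_j$ minimize $L_j$ on these records over the ball of radius $M$ or $H$, respectively. Freeze $W$ and put $Q=W/(\kappa\Gamma)^2$.

2. **Explore.** Set $V_1=V_2=Q$ and $V_3=\zeta^{-2}$. Define the credit
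$$u(x)=\sum_{j=1}^2\mu_j'(\tilde\theta_j\cdot x)\|x\|^2_{V_j^{-1}}+\frac1{V_3}$$
on covered pools, and $u=0$ on other pools. Run blocks $s=0,\dots,k$ with charges
$$q_s(x)=\frac{\hat g(x)}{a_s}+\frac{d\,\hat m(x)}{2^s},\qquad a_s=\sqrt{\hat v\ell2^s/d}.$$
At visit $i$, play a maximizer of $u_i-q_s$, where $u_i$ is the current credit. If the pool is covered, record the responses, add $\mu_j'(\tilde\theta_j\cdot x_i)x_ix_i^\top$ to $V_j$ for $j=1,2$, and add $1$ to $V_3$. End the block as soon as its deficit $\sum_i(q_s(x_i)-u_i(x_i))$ is at least $d$.

3. **Exploit.** Play greedily for $2^k$ units of time.

4. **Update.** Let $\hat\theta_j$ minimize $L_j(\theta)+\frac12\|\theta-\tilde\theta_j\|_Q^2$ over $\mathbb R^d$, using this epoch's exploration records. Let $P_n$ be the empirical law of all $n$ pools seen during that exploration. With the new estimates, solve successively
$$P_n\max_x(\hat r-\hat\rho\hat m)=0,\qquad P_n\max_x(\hat\sigma^2-\lambda\hat g-\hat v\hat m)=0$$
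for $\hat\rho\in[0,e^H]$ and $\hat v\in[\kappa^{-2},\kappa^2]$.

The term $1/V_3$ credits the agent for seeing another pool, since this carries information about $P$. Choices and stopping times during exploration do not depend on the responses received in that phase.

### 3.3 Regret Analysis

We write $\lesssim$ for inequality up to an absolute constant. The letter $B$ denotes a quantity bounded by an absolute polynomial in $\lambda$, $d$, $e^{M+H}$ and $\ln T$. Its value may change between occurrences.

**Theorem 3.1.** *For every $\theta^*,\beta^*$ and $P$ as above, Algorithm 1 with the clock objective satisfies*
$$\mathrm{Reg}(T)\ \lesssim\ \sqrt{v_\lambda\,T\,d\,\min\{d,\ 2H+\ln K\}}\ +\ B .$$
*In particular, taking $\lambda=\ln T$ gives $\limsup_{T\to\infty}\mathrm{Reg}(T)/\sqrt T\lesssim\sqrt{v_\infty d\ell}$.*

**Proof.** We show, for either objective, that the expected sum of $g(x_i)$ over all epochs is $\lesssim\sqrt{vd\ell T}+B$. The last epoch ends after time $T$, so (1) then gives the theorem.

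Fix an epoch $k$ and condition on its starting state. We may give each phase its own infinite i.i.d. sequence of pools. Call an event *rare* if its probability is at most $B2^{-k}$. Since $2^k\le2T$, events of probability at most $Be^{-\Lambda}$ are rare. Hats refer to the estimates used during the epoch, and a superscript $+$ to those computed at its end.

**Step 1: the cost and accuracy of exploration.** Let $U_s$ be the total credit earned in block $s$, and let $u^{(s)}$ be the credit function at its end. A greedy item is always available, so a visit increases the deficit by at most $\kappa d2^{-s}$. Therefore
$$\sum_{i\in\text{block }s}q_s(x_i)\le U_s+d+\kappa d2^{-s}.\tag{3}$$
The same observation, applied to block $k$, gives $n\ge2^k/\kappa$.

On a covered pool, each of the three terms of $u$ is at most $\zeta^2$. A term of size $y$ multiplies the corresponding determinant $\det V_j$ by $1+y$, and $y\le2\ln(1+y)$. The three matrices have total dimension $2d+1\le3d$, so the determinant–trace inequality gives
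$$U_s\le6d\ln\Big(1+\frac1{3d}\sum_{i\in\text{block }s}u^{(s-1)}(x_i)\Big)\le6d\ln(1+n).\tag{4}$$
Here $u^{(-1)}$ is the initial credit function.

Both (3) and (4) also hold at intermediate times. As $q_s\ge d/(\kappa2^s)$, block $s$ has at most $\kappa2^s(6\ln(1+n)+2\kappa)$ visits. Summing and using $\ln(1+n)\le\sqrt n$ shows that exploration terminates, with $n\le\bar n:=(12\kappa^2T)^2$. Hence $U_s\le6d\Lambda$ and $n\le B2^k$.

Let $s_0$ be the least integer with $2^{s_0}\ge\kappa d/\zeta^2$. Blocks $s\le s_0$ contain at most $B$ visits. We claim that for $s\ge s_0$, with probability at least $1-3e^{-\Lambda}$,
$$u^{(s)}(\pi)\le q_s(\pi)\quad\text{for every rule }\pi.\tag{5}$$

We use a standard concentration bound. Let $X_i$ be adapted with $|X_i|\le b$, let $\mathbb E_i$ denote expectation given the past, and fix $0<t\le1$. With probability at least $1-3e^{-\Lambda}$, all partial sums satisfy
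$$\Big|\sum(X_i-\mathbb E_iX_i)\Big|\le2t\sum|X_i|+5b\Lambda/t .\tag{6}$$
Indeed, $\mathbb E_ie^{yX_i/b}\le\exp\big((y\mathbb E_iX_i+y^2\mathbb E_i|X_i|)/b\big)$ for $|y|\le1$. Ville's inequality with $y=\pm t$ bounds the left side of (6) by $t\sum\mathbb E_i|X_i|+b\Lambda/t$. Applied to $|X_i|$ with $y=-1/2$, it gives $\sum\mathbb E_i|X_i|\le2\sum|X_i|+4b\Lambda$.

Take $F_i(A)=\max_{x\in A}(u_i-q_s)$, $X_i=F_i(A_i)$, $b=3\zeta^2$ and $t=1/(100d\Lambda)$. Over block $s$ we have $\sum X_i\le-d$, and $\sum|X_i|\le14d\Lambda$ by (3). The right side of (6) is below $1$, so $\sum PF_i<0$. Credits only decrease, so $P\max_x(u^{(s)}-q_s)<0$. This proves (5).

Now let $s>s_0$, and condition on a history for which (5) holds at $s-1$. The rule used at each visit is fixed before its pool is drawn, and $q_{s-1}\le2q_s$. Thus (3) gives
$$\mathbb E\sum_{\text{block }s}u^{(s-1)}(x_i)\le2\,\mathbb E\sum_{\text{block }s}q_s(x_i)\le2(\mathbb EU_s+2d).$$
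By (4) and Jensen's inequality, $y=\mathbb EU_s/d$ satisfies $y\le6\ln(1+2(y+2)/3)$, which forces $y\le16$. Failure of (5) adds at most $18d\Lambda e^{-\Lambda}\le d$ to $\mathbb EU_s$. Consequently,
$$\mathbb E\sum_{\text{block }s}q_s(x_i)\le19d\qquad(s>s_0).\tag{7}$$

**Step 2: the response models.** The noise $\nu_i=Y_{j,i}-\mu_j(\theta_j\cdot x_i)$ has variance at most $2\mu_j'(\theta_j\cdot x_i)$, and
$$\ln\mathbb Ee^{t\nu_i}\le2\mu_j'(\theta_j\cdot x_i)\,t^2\qquad(|t|\le1/2).\tag{8}$$
For clicks, use $e^y\le1+y+y^2$. For return times, $\nu_i$ is a centered Gumbel variable. Its cumulant generating function is $\sum_{l\ge2}(t^l/l)\sum_{b\ge1}b^{-l}\le\pi^2t^2/6$.

Given the pilot pools, the recorded pilot items are fixed. Given the pilot phase and the exploration pools, the exploration items are fixed. In each case the noises are conditionally independent. Over the exploration records, define
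$$G_j=Q+\sum_i\mu_j'(\theta_j\cdot x_i)x_ix_i^\top,\qquad \mathbf s_j=\sum_i\nu_ix_i .$$
Let $\tilde{\mathbf s}_j$ be the corresponding noise sum over the pilot records.

Apply (8) with $t=\pm1/2$ to each coordinate of $W^{-1/2}\tilde{\mathbf s}_j$ and $G_j^{-1/2}\mathbf s_j$. Each coordinate exceeds $1+2\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$. Outside a rare event, therefore,
$$\|\tilde{\mathbf s}_j\|_{W^{-1}}\le\Gamma-1,\qquad\|\mathbf s_j\|_{G_j^{-1}}\le\Gamma-1\qquad(j=1,2).\tag{9}$$
Assume (9), and omit the index $j$ for now.

First-order optimality of the pilot estimate, together with $\mu_j'\ge1/\kappa$, gives
$$\|\tilde\theta-\theta\|_W^2-\|\tilde\theta-\theta\|^2\le\kappa(\Gamma-1)\|\tilde\theta-\theta\|_W.$$
Since $\|\tilde\theta-\theta\|\le\kappa$ and $W\succeq I$, we obtain $\|\tilde\theta-\theta\|_Q\le1$. So $|(\tilde\theta-\theta)\cdot x|\le\zeta$ on covered pools.

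The negative gradient of the penalized loss at $\theta$ is $\mathbf y=\mathbf s+Q(\tilde\theta-\theta)$, and $\|\mathbf y\|_{G^{-1}}\le\Gamma$. If $\|\xi\|_G\le2\Gamma$, then $|\xi\cdot x|\le\omega$ on covered pools. Because $|\mu_j''|\le\mu_j'$, the Hessian at $\theta+\xi$ then lies between $(1-2\omega)G$ and $(1+2\omega)G$.

The radial derivative is therefore positive on $\|\xi\|_G=2\Gamma$. By convexity, the error $\xi=\theta^+-\theta$ lies inside this ellipsoid. Integrating the Hessian from $\theta$ to $\theta^+$ gives $\|\xi-G^{-1}\mathbf y\|_G\le4\omega\Gamma\le1$, and hence $\|\xi-G^{-1}\mathbf s\|_G\le2$.

Define
$$Z(A)=2+\min\Big\{\Gamma,\ \max_{j,\ x\in A}\frac{|x^\top G_j^{-1}\mathbf s_j|}{\|x\|_{G_j^{-1}}}\Big\},$$
with $0/0=0$. On a covered pool, the clipped index errors $\delta_j$ satisfy $|\delta_j|\le\min\{\omega,\ Z\|x\|_{G_j^{-1}}\}$. Pilot weights are within a factor $e^{\zeta}$ of the true weights, so $\mu'(z_1)\delta_1^2+\delta_2^2\le2Z^2u^{(k)}(x)$.

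Let $\mathcal E=r^+-\rho m^+-f$. The derivative bounds give
$$|\mathcal E|\le(\mu'+\omega)|\delta_1|+(|\partial_{z_2}f|+\kappa\omega)|\delta_2| .$$
Also $(\mu'+\omega)^2/\mu'+(|\partial_{z_2}f|+\kappa\omega)^2\le3\sigma^2$, because $\sigma^2\ge\mu'\ge1/\kappa$. By Cauchy–Schwarz, on covered pools,
$$|\mathcal E|\le\min\Big\{\kappa\omega,\ \sqrt{6\sigma^2Z^2u^{(k)}}\Big\}.\tag{10}$$
On other pools, $|\mathcal E|\le\kappa$.

We next bound $Z$, without conditioning on (9). There are a random variable $\Xi\ge0$ and a random function $0\le Z'\le4\Gamma^2$ such that, for every $A$,
$$Z(A)^2\le\Xi+Z'(A),\qquad\mathbb E\,\Xi\lesssim\ell,\qquad\mathbb EZ'(A)\le16/S.\tag{11}$$
If $\ell=d$, take $Z'=0$ and $\Xi=8+2\sum_j\|\mathbf s_j\|^2_{G_j^{-1}}$.

Otherwise, note that in each ratio defining $Z$, every $\nu_i$ has a coefficient of size at most $\zeta$. A Chernoff bound using (8), with parameter $z/4$, gives $\Pr(Z(A)>2+z)\le4Ke^{-z^2/8}$ for $0\le z<\Gamma$. For larger $z$ the probability is zero. Take $\Xi=8+16\ln(4KS)$ and $Z'=(Z^2-\Xi)_+$, and integrate the tail.

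**Step 3: the pool distribution.** In this step and the next, we may assume that $2^k$ exceeds any fixed quantity of type $B$. Otherwise their conclusions hold by enlarging $B$.

Let $\chi$ indicate the pools not covered by the final $W$. Each pilot update multiplies $\det W$ by at least $1+\zeta^2/(\kappa\Gamma)^2$, and $\ln\det W\le d\Lambda$. There are therefore at most $B$ updates. Since the uncovered set only shrinks,
$$\mathbb E\,P\chi\le B2^{-k}.\tag{12}$$

Let $h(A)=\max_x(\sigma^2-\lambda g-vm)$, so that $Ph=0$. Sample means form a reverse martingale, and $n\ge2^k/\kappa$. By (12) and the inequalities of Markov and Doob, outside a rare event,
$$P\chi\le\omega^2,\qquad P_n\chi\le2\omega,\qquad|P_nf^*|\le\omega,\qquad|P_nh|\le\omega .\tag{13}$$

Assume (9) and (13). Then $|P_n\max_x(r^+-\rho m^+)|\le4\kappa\omega$. The left sides of both equations in the update have slope at most $-1/\kappa$, so $|\rho^+-\rho|\le4\kappa^2\omega$.

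On covered pools, $f^+$ and $(\sigma^+)^2$ are consequently within $2\kappa^3\omega$ of their true values, and $m^+$ is within $\kappa\omega$ of $m$. The left side of the second equation, evaluated at $v$, thus has size at most $2\kappa^4\omega$. Hence $|v^+-v|\le2\kappa^5\omega$, and
$$\tfrac12v\le v^+\le2v,\qquad\tfrac12m(\pi)\le m^+(\pi)\le2m(\pi)\quad\text{for all }\pi.\tag{14}$$
Call an epoch *calibrated* if its starting estimates satisfy these inequalities. We have shown that an epoch is rarely uncalibrated.

We need a finer bound on the offset $o=P\max_xf^+$. Put $\phi=\max_xf^+-f^*$. The preceding estimates give $P\phi^2\le5\kappa^6\omega^2$, so $|o|=|P\phi|\le3\kappa^3\omega$.

The function $\phi$ belongs to a fixed family indexed by $(\theta_1^+,\theta_2^+,\rho^+)$, with $\|\theta_j^+\|\le3\kappa\Gamma^2$. The family is bounded by $\kappa$ and is $\kappa$-Lipschitz in these parameters. It therefore has a uniform $1/\bar n$-net whose log-cardinality is $\lesssim d\Lambda$.

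Apply Bernstein's inequality over this net and over all sample sizes up to $\bar n$. Outside a rare event,
$$|(P-P_n)\phi|\lesssim\sqrt{P\phi^2\,d\Lambda/n}+\kappa d\Lambda/n\lesssim\kappa^{-2}2^{-k/2}+B2^{-k}.$$
The definition of $\rho^+$ gives $o=-P_nf^*+(P-P_n)\phi$. Also $\kappa^{-2}\le\sqrt v\,m(\pi)$ for every $\pi$. Thus, for an absolute constant $c$,
$$|o|\le|P_nf^*|+\big(c\sqrt{v2^{-k}}+B2^{-k}\big)m(\pi).\tag{15}$$

**Step 4: error per unit of time.** Let $D_k$ be the least nonnegative number such that the gaps used in epoch $k$ satisfy
$$|\hat g(\pi)-g(\pi)|\le\tfrac12g(\pi)+D_k\,m(\pi)\quad\text{for all }\pi.\tag{16}$$
Always $D_k\le\kappa^2$. We prove the unconditional recursion
$$\mathbb ED_{k+1}\le\tfrac14\mathbb ED_k+c\sqrt{vd\ell2^{-k}}+B2^{-k}.\tag{17}$$
Rare events contribute only to the last term. We may therefore work on the event that epoch $k$ is calibrated, (5) holds at $s=k$, and the bounds of Steps 2 and 3 hold. Write $a=a_k$. For every $\pi$,
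$$a\,u^{(k)}(\pi)\le a\,q_k(\pi)\le2g(\pi)+(D_k+2ad2^{-k})\,m(\pi).\tag{18}$$

We first find a number $E\ge0$ such that
$$|o|+|\mathcal E|(\pi)\le\tfrac12g(\pi)+E\,m(\pi)\quad\text{for all }\pi.\tag{19}$$
The left side is at most $4\kappa^3\omega$, so (19) is automatic when $g(\pi)>\kappa^{-4}/2$. Consider any other rule. From (2) and the pointwise bound $(f^*)^2\le f^2+\kappa g$,
$$\sigma^2(\pi)\le2v\,m(\pi),\qquad P(f^*)^2\le2v\,m(\pi).\tag{20}$$

Put $w(A)=\max_x(\sigma^2-\lambda g)\ge0$. By (2), $Pw\le vm_{\max}$. Combining (10), (11) and (20) with $\sqrt{6yu}\le au/40+60y/a$ gives
$$|\mathcal E|(\pi)\le\kappa P\chi+\frac{a\,u^{(k)}(\pi)}{40}+\frac{60}a\Big(2v\,\Xi\,m(\pi)+P(wZ')+4\Gamma^2\lambda g(\pi)\Big).\tag{21}$$

For the offset, we use the credit $1/V_3$. Since $P\chi\le1/2$ and $n\ge\zeta^{-2}$, every rule has $u^{(k)}(\pi)\ge1/(4n)$. By (5),
$$n\ge n_*:=\frac1{4\inf_\pi q_k(\pi)}.$$
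The number $n_*$ is fixed at the start of the epoch. Define
$$J=\frac{n_*\sup_{n'\ge n_*}(P_{n'}f^*)^2}{P(f^*)^2},$$
with $J=0$ if the denominator vanishes. Doob's $L^2$ inequality gives $\mathbb EJ\le4$. By (20),
$$|P_nf^*|\le2\sqrt{J\,P(f^*)^2\,q_k(\pi)}\le\frac{a\,q_k(\pi)}{40}+\frac{80vJ}a\,m(\pi).\tag{22}$$

Now combine (15), (18), (21) and (22). The coefficient of $g(\pi)$ is $1/10+240\Gamma^2\lambda/a$, which is at most $1/2$ because $2^k\ge B$. Thus (19) holds with
$$E=\frac{D_k+2ad2^{-k}}{20}+\frac{120v}a\Big(\Xi+J+\frac{P(wZ')}{vm_{\min}}\Big)+c\sqrt{v2^{-k}}+\kappa^2P\chi+B2^{-k}.$$
By (11) and $Pw\le vSm_{\min}$, the expression in parentheses has mean $\lesssim\ell$. Calibration makes both $ad2^{-k}$ and $v\ell/a$ of order $\sqrt{vd\ell2^{-k}}$. In view of (12), it suffices to show $D_{k+1}\le5E$.

For every rule, the definitions give
$$g^+(\pi)-g(\pi)=o-\mathcal E(\pi)+(\rho^+-\rho)\,m^+(\pi).\tag{23}$$
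Apply (23) to an optimal rule, for which $g=0\le g^+$. With (14) and (19), this gives $\rho^+-\rho\ge-2E$. Apply it next to a rule with $g^+=0$. This gives $\rho^+-\rho\le2E$.

Substituting both bounds into (23) yields $|g^+(\pi)-g(\pi)|\le g(\pi)/2+5E\,m(\pi)$. This proves (17).

**Step 5: summation.** By (16), every rule satisfies $g(\pi)\le2\hat g(\pi)+2D_km(\pi)$. Suppose epoch $k$ is calibrated.

By (7), an exploration block $s>s_0$ has $\mathbb E\sum\hat g(x_i)\le19da_s$ and $\mathbb E\sum m(x_i)\le38\cdot2^s$. Earlier blocks and pilot updates cost at most $B$. The remaining visits are greedy, and the pilot and exploitation phases together have expected duration $\lesssim2^k+\kappa$. Therefore
$$\mathbb E\sum_{i\in\text{epoch }k}g(x_i)\lesssim\sqrt{vd\ell2^k}+2^kD_k+B .$$
An uncalibrated epoch costs at most $B2^k$ in conditional expectation. Such epochs are rare, so each $k$ contributes at most a further $B$.

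By (17), $y_k=2^k\mathbb ED_k$ satisfies $y_{k+1}\le y_k/2+2c\sqrt{vd\ell2^k}+B$, with $y_0\le\kappa^2$. Summing over $k\le\lceil\log_2T\rceil$ completes the proof. □

For the clock objective, $\sigma^2\le r+2\rho^2m^2$, so $v\le\rho+2\rho^2m_{\max}$. The theorem can be much stronger than this estimate suggests, because slow items that optimal rules avoid do not enter $v_\infty$.

We now return to the proxy regret
$$\mathbf R(N)=\sum_{i\le N}\Big(\max_{x\in A_i}r(x)-r(x_i)\Big).$$
This is Eq. (7) of [19] with both sums running to $N$, the form bounded in their proof. Suppose $\epsilon$ is unknown, and that an estimate $\hat\epsilon_n\in[0,1]$ with $\mathbb E(\hat\epsilon_n-\epsilon)^2\le\eta^2/n$ is available after $n$ visits. The Hoeffding bound on which [19] relies implies this with $\eta=1$.

**Corollary 3.2.** *With the proxy objective, $T=N$ and $\lambda=1$,*
$$\mathbb E\,\mathbf R(N)\lesssim\sqrt{\rho\,N\,d\min\{d,\ln K\}}+\eta\sqrt N+B(1+\eta^2),$$
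*where $\rho\le2$ is the oracle's mean score.*

**Proof.** Here $\mathbf R(N)=\sum_{i\le N}g(x_i)$. Since $ye^{-y}\le1-e^{-y}$, we have $\sigma^2\le r+(r-\rho)^2\le3r+2\rho$, and hence $v\le5\rho$. For known $\epsilon$, the preceding proof applies directly.

Otherwise, use $\hat\epsilon_{2^k}$ in the update of epoch $k$. Add the condition $|\hat\epsilon_{2^k}-\epsilon|\le\omega$ to (13). It fails with probability at most $B\eta^22^{-k}$. The bounds of Step 3 remain valid, with the weight as one more coordinate of the net.

Inequality (21) gains the term $|\hat\epsilon_{2^k}-\epsilon|$. Thus (17) gains $5\eta2^{-k/2}+B\eta^22^{-k}$, and Step 5 gives the claim. □

Compared with Theorem 3.1 of [19], this removes the factor $\ln N$ and replaces $d$ by $\sqrt{d\min\{d,\ln K\}}$. It also needs no lower bound on $\epsilon$. We next show that Theorem 3.1 above has the optimal leading term.

**Theorem 3.3.** *Fix $d\ge3$, $K\ge2$, $H\ge1$, $p\in(0,1/2]$ and $M\ge H+3\ln(1/p)$. For all sufficiently large $T$ and every algorithm, there is an instance with $p/2\le v_\lambda\le2p$ for all $\lambda\ge1$ and*
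$$\mathrm{Reg}(T)\gtrsim\sqrt{p\,T\,d\,\min\{d,\ 2H+\ln K\}} .$$
*This holds even if the algorithm knows $\beta^*$ and $P$.*

**Proof.** We may assume $K\le\lceil e^d\rceil$. Put $n=d-2$ and $L=\min\{d,H+\ln K\}$. Choose $z,z_0$ with $\mu(z)=p$ and $\mu(z_0)=pe^{-H}$. Let $\delta=c_0/\sqrt{\mu'(z)T}$, where $c_0$ is a small absolute constant.

Each pool contains the *fast* item $e_d$ and $K-1$ *slow* items $(s/\sqrt n,1,0)/\sqrt2$, with independent uniform $s\in\{\pm1\}^n$. For $b\in\{\pm1\}^n$, set
$$\theta^*=(\delta\sqrt{2n}\,b,\ \sqrt2z,\ z_0),\qquad\beta^*=He_d .$$
Then $\|\theta^*\|\le M$ for large $T$.

The fast item has mean duration $e^{-H}$ and earns clicks at rate $p$. A slow item has mean duration $1$ and click probability $\mu(z+\delta\,s\cdot b)$. As $\delta\to0$, we have $\rho\to p$ and $\sigma^2(x)/m(x)\to p$ for every item. This verifies the claim about $v_\lambda$.

*The oracle's gain.* Split the $n$ coordinates into $q=\lceil L/3\rceil\le n$ groups, each of size at least $n/(2q)$. By the Paley–Zygmund inequality and symmetry, a sum of $y$ random signs is at least $\sqrt y/2$ with probability at least $3/32$. Hence
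$$\Pr\big(s\cdot b\ge\sqrt{nq/8}\big)\ge e^{-3q}\ge e^{-3-H}/K .$$
A pool contains such an item with probability at least $e^{-3-H}/4$.

Consider the rule that plays such an item when available and the fast item otherwise. It spends at least an absolute fraction of its time on these slow items. By (1), for an absolute $c_1>0$ and large $T$,
$$\mathrm{OPT}(T)\ge pT+c_1\mu'(z)\,\delta\sqrt{nL}\,T.\tag{24}$$

*The learner's gain.* Draw $b$ uniformly. All sums below run over visits in $[0,T]$. Since $\mathbb E\sum m(x_i)\le T+1$, Taylor's theorem gives
$$\mathbb E\sum C_i\le pT+\mu'(z)\,\delta\,\mathbb E\sum_{\text{slow}}s_i\cdot b+O(1),\tag{25}$$
where $O(1)$ is bounded as $T\to\infty$.

Let $\bar b_i$ be the posterior mean of $b$ before visit $i$, and let $\bar b$ be the posterior mean after the last visit. Flipping one coordinate of $b$ affects only the clicks on slow items. For large $T$, each such click contributes at most $4\mu'(z)\delta^2$ to the Kullback–Leibler divergence. There are at most $T+1$ slow visits in expectation, so the total divergence is at most $8c_0^2$.

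The quantity $\mathbb E|\bar b(l)|$ equals the total variation distance between the laws of the history given $b(l)=1$ and given $b(l)=-1$. By Pinsker's inequality and convexity, it is at most $2c_0$. Hence $\mathbb E\|\bar b\|^2\le2c_0n$, and Doob's inequality gives $\mathbb E\sup_i\|\bar b_i\|^2\le8c_0n$.

Let $Z_i$ be the maximum of $s\cdot\bar b_i/\|\bar b_i\|$ over the slow items in $A_i$, with $Z_i=0$ if $\bar b_i=0$. Then
$$\mathbb E_i(Z_i-\sqrt{2L})_+\le e^{-H}.$$
If $L=d$, this holds because $Z_i\le\sqrt n$. Otherwise, integrate Hoeffding's bound $\Pr_i(Z_i>y)\le Ke^{-y^2/2}$.

Given the past, the new pool and the chosen item are independent of $b$. We may therefore replace $b$ by $\bar b_i$ in (25). Since $m(x_i)\ge e^{-H}$ always, and $m(x_i)=1$ on slow items,
$$\mathbb E\sum_{\text{slow}}s_i\cdot b\le(\sqrt{2L}+1)\,\mathbb E\sum\|\bar b_i\|\,m(x_i)=(\sqrt{2L}+1)\,\mathbb E\sum\|\bar b_i\|\,\Delta_i\lesssim\sqrt{c_0nL}\,T .$$
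The last step uses Cauchy–Schwarz and $\mathbb E(\sum\Delta_i)^2\le(T+2)^2$, which follows from memorylessness.

Choose $c_0$ so that the gain in (25) is at most half the gain in (24). The regret averaged over $b$ is then at least $\frac12c_0c_1\sqrt{\mu'(z)nLT}-O(1)$. Finally, $\mu'(z)\ge p/2$, $n\ge d/3$ and $L\ge\ell/2$. □

## 4 CONCLUSION

For the click-and-return model with i.i.d. pools, the long-horizon minimax regret in clicks is $\sqrt{vTd\min\{d,\ln(KS)\}}$ up to absolute constants. At a given variance rate, the spread of return times acts as an increase in the number of candidates. The same algorithm also improves the regret rate for the proxy objective of Wu et al.

The results have three limitations. They bound expected regret, whereas the theorem of [19] is stated with high probability. They use independence of the pools as well as stationarity. Their additive term is polylogarithmic in $T$ but is a large polynomial in $d$ and $e^{M+H}$, and we have not evaluated the algorithm experimentally.
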